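# An Eckart–Young law for the compression of two-layer ReLU networks with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the output energy of a two-layer ReLU network with $N$ neurons can be kept by a network with $M<N$ neurons, when the input is Gaussian and nothing is assumed about the weights. For matrices of rank $N$, the worst-case ratio of kept to lost energy at rank $M$ is $M/(N-M)$. We prove that ReLU networks obey the same law for every $M\ge3$ and every input dimension $d\ge2$, up to a factor $O((\log N)^{3/2}\log\log N)$. In a fixed dimension the law holds up to a constant, but no constant works in all dimensions. Two neurons guarantee nothing, and neither does pruning, even if only one neuron is deleted and the remaining coefficients are refitted. The main tool is a dimension-free inverse inequality for ReLU networks.

## I. Introduction

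Compression replaces a trained network by a narrower one that computes nearly the same function. Amani, Bombari, Mondelli, Pukdee and Rini [1] studied this task for two-layer networks with Gaussian inputs. They asked what loss can be guaranteed for every target, and then analyzed targets with i.i.d. weights and bounded scaling coefficients.

Some normalization is needed, since the loss scales with the target, and it is customary to normalize the weights. However, neurons can cancel. A network with huge weights may have a small output, and a bound in terms of the weights is then worse than the loss of the zero network.

Matrices have no such problem. By the Eckart–Young theorem [2], the best rank-$M$ approximation of a rank-$N$ matrix keeps at least a fraction $M/N$ of its squared Frobenius norm, however its rank-one terms cancel. This suggests the following question:

> *Does the compression ratio $M/N$ alone guarantee a fraction of the output energy of a ReLU network, whatever its weights and its input dimension?*

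**Main contributions.** Let $\mathsf R_d(N,M)$ be the worst-case ratio of kept to lost energy under optimal compression in dimension $d\ge2$. We show that, for $3\le M<N$,
$$
\frac{c}{\Lambda}\cdot\frac{M}{N-M}\le \mathsf R_d(N,M)\le C\,\frac{M}{N-M},
\qquad
\Lambda:=\min\big\{(\log N)^{3/2}\log\log N,\ C_0^{\,d}\big\},
$$
where $c,C,C_0$ are numerical constants (Theorem 2). In particular, three neurons always capture a fraction $c/(N\Lambda)$ of the energy. Also, $k$ neurons can always be removed at a relative loss of at most $C\Lambda k/N$.

We then identify the limits of this law. The factor $\Lambda$ cannot be replaced by a numerical constant (Theorem 3). There is no guarantee for $M\le2$, nor for methods that keep a subset of the target's weight vectors (Lemma 9). The obstruction to the latter is built from the equiangular tight frame (ETF) of [1].

**Related work.** The Maurey–Jones–Barron theorem [3] and its refinements [4] bound the loss through the $\ell_1$ norm of the coefficients. Recent compression bounds for deep networks rely on norms of the weights [5] or on derivatives of the features [6]. Orthogonal targets are studied in [7]. Shmalo [8] uses the kinks of the activation to handle arbitrary weights in a different problem, the law of robustness. We know of no earlier nontrivial bound on the relative loss that is uniform over the weights and the dimension.

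In one variable, our inverse inequality corresponds to Petrushev's Bernstein inequality for free-knot splines [9]. Inverse estimates for networks in a fixed dimension appear in [10]. The proof borrows three ideas. Measuring smoothness by trace norms follows Peller's theory of Hankel operators [11]. Bounding a squared kernel from below by a rank argument is the idea behind Vybíral's Schur product inequality [12]. Checking Whitney's conditions on only $O(N)$ pairs is due, in a fixed dimension, to Fefferman and Klartag [13].

**Notation.** We write $u\cdot v$ and $|u|$ for the Euclidean inner product and norm, and $\mathcal S^{d-1}$ for the unit sphere. For functions of the input, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mathcal N(0,I_d))$. For an operator, $\|S\|_1$ is the trace norm and $\|S\|_{\mathsf F}$ is the Frobenius norm. The quantity $\|\nabla^kH\|$ is the supremum of $\|\partial_{e_1}\cdots\partial_{e_k}H\|$ over unit vectors $e_i$. The letters $c,C$ denote positive numerical constants, which may change from line to line.

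## II. Problem formulation

Let $d\ge2$, $N\ge3$ and $\sigma_u(x)=\max(u\cdot x,0)$. Let $\Sigma_N$ be the set of networks $\sum_{n=1}^Na_n\sigma_{w_n}$, with $w_n\in\mathcal S^{d-1}$ and $a_n\in\mathbb R$. This is the model of [1], without its assumptions on the weights and coefficients. We define
$$
\mathsf E_d(N,M)=\sup_{f\in\Sigma_N\setminus\{0\}}\ \inf_{\psi\in\Sigma_M}\frac{\|f-\psi\|^2}{\|f\|^2},
\qquad
\mathsf R_d=\frac{1-\mathsf E_d}{\mathsf E_d}.
$$
The infimum does not change if $\psi$ ranges over the closure $\overline\Sigma_M$.

Since $\sigma_u-\sigma_{-u}$ is linear, every $f\in\Sigma_N$ can be written as
$$
f=(\text{linear function})+\sum_{n=1}^Na_n\sigma_{w_n},\tag{1}
$$
where the $w_n$ span $N$ distinct lines. To obtain this form, merge parallel neurons and pad with zero coefficients. Changing the sign of a $w_n$ changes only the linear term.

The odd part of $f$ is linear, so it belongs to $\Sigma_2$. The even part is
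$$
f_{\rm e}=\sum_{u\in\mathcal W}\mu_u\sigma_u,\qquad \mathcal W=\{\pm w_1,\dots,\pm w_N\},\qquad \mu_{\pm w_n}=a_n/2 .
$$

For unit vectors, $\langle\sigma_u,\sigma_v\rangle=g(u\cdot v)$, where (see [1, Lemma 2])
$$
g(t)=\frac t4+\frac1{2\pi}\sum_{k\ge0}\binom{2k}{k}\frac{t^{2k}}{4^k(2k-1)^2},
\qquad g''(t)=\frac1{2\pi\sqrt{1-t^2}}.
$$
The moments $m_k=\sum_{u,v\in\mathcal W}\mu_u\mu_v(u\cdot v)^k$ are nonnegative, and they vanish for odd $k$. Stirling's formula therefore gives
$$
\|f_{\rm e}\|^2\ge c\sum_{k\ge0}(k+1)^{-5/2}m_k.\tag{2}
$$

## III. An inverse inequality

The output norm does not control $\sum_n|a_n|$. We introduce a weaker norm $\zeta$ of the coefficients, which allows nearby neurons to cancel, and show that the output norm does control $\zeta$.

A *jet* $J$ assigns an affine function $J_u$ on $\mathbb R^d$ to each $u\in\mathcal W$. For distinct $u,v\in\mathcal W$ and a unit vector $e$, consider the *elementary functionals*
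$$
J_u(u),\qquad \partial_eJ_u,\qquad \frac{(J_v-J_u)(v)}{|u-v|^{3/2}},\qquad \frac{\partial_e(J_v-J_u)}{|u-v|^{1/2}}.
$$
We assign *length* $1$ to the first two and length $|u-v|$ to the last two. Let $\|J\|_{\mathcal W}$ be the supremum of their absolute values. This is Whitney's $C^{1,1/2}$ norm. We set
$$
\mu(J)=\sum_{u\in\mathcal W}\mu_uJ_u(u),\qquad \zeta=\sup_{\|J\|_{\mathcal W}\le1}\mu(J)<\infty .
$$
Functionals are applied to a smooth map through its first-order Taylor polynomials.

The first lemma explains the role of three neurons. For $p\in L_2$, define
$$
\gamma(p)=\sup\{\langle p,\psi\rangle:\psi\in\Sigma_3,\ \|\psi\|\le1\}\le\|p\|.
$$
Let $\tau_{u,y}(x)=\mathbf 1\{u\cdot x>0\}\,y\cdot x$, and define the jet $J^p_u(y)=\langle p,\tau_{u,y}\rangle$. Note that $J^p_u(u)=\langle p,\sigma_u\rangle$.

**Lemma 1 (Testing with three neurons).** *We have $\|J^p\|_{\mathcal W}\le C\gamma(p)$.*

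*Proof.* The function $\tau_{u,y}$ is the $L_2$ limit of $(\sigma_{u+\varepsilon y}-\sigma_u)/\varepsilon$. Hence $\tau_{u,y}\in\overline\Sigma_2$, and $\|\tau_{u,y}\|\le|y|$. This bounds the first two functionals.

Next, $\omega_{u,y}:=\sigma_y-\tau_{u,y}$ belongs to $\overline\Sigma_3$. It equals $|y\cdot x|$ where $u\cdot x$ and $y\cdot x$ have opposite signs, and it vanishes elsewhere. The angle $\alpha$ between $u$ and $y$ is at most $\pi|y-u|$. Thus, for $|y|\le3$,
$$
\|\omega_{u,y}\|^2=\frac{2|y|^2}{\pi}\int_0^\alpha\sin^2t\,dt\le C|y-u|^3 .
$$
With $\ell=|u-v|$, it follows that $(J^p_v-J^p_u)(y)=\langle p,\omega_{u,y}-\omega_{v,y}\rangle$ is bounded by $C\gamma(p)\ell^{3/2}$ on the ball $|y-v|\le\ell$. Since this function is affine, its gradient is at most $C\gamma(p)\ell^{1/2}$. ∎

Let $\chi(t)=\min(t,1/t)^{1/2}$.

**Lemma 2 (Functions at a single scale).** *Let $0<r\le1$, and let $H$ be a $C^2$ map from $\mathbb R^d$ to a Banach space. Suppose that $\|\nabla^kH\|\le r^{3/2-k}$ for $k=0,1,2$, at all points within distance $r$ of $\mathcal W$. Then every elementary functional $\nu$ of length $\ell$ satisfies $\|\nu(H)\|\le3\chi(\ell/r)$.*

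*Proof.* The first two functionals are at most $r^{1/2}$. For the last two, use Taylor's formula on the segment $[u,v]$ if $\ell\le r$. If $\ell>r$, bound each term separately using $k=0,1$. ∎

We now attach an operator to each scale. Let $\varphi_u\in L_2(\mathbb R^d,dy)$ be the square root of the density of $\mathcal N(u,r^2I_d)$, and set
$$
\Phi_r(u)=\varphi_u\otimes\varphi_u,\qquad S_r=\sum_{u\in\mathcal W}\mu_u\Phi_r(u).
$$
We have $\partial_e\varphi_u(y)=\frac{e\cdot(y-u)}{2r^2}\varphi_u(y)$, so the norms of the first two derivatives of $\varphi_u$ involve Gaussian moments in at most two variables. Consequently, $\|\nabla^k\Phi_r\|\le Cr^{-k}$ in trace norm for $k\le2$.

**Lemma 3 (Controlling the Frobenius norms).** *There are $r_j\in[2^{-j-1},2^{-j}]$, $j\ge0$, such that $\sum_jr_j^3\|S_{r_j}\|_{\mathsf F}^2\le C\|f_{\rm e}\|^2$.*

*Proof.* Put $\lambda=1/(2r^2)$. For unit vectors, $\big(\int\varphi_u\varphi_v\big)^2=e^{-\lambda(1-u\cdot v)}$. Hence $\|S_r\|^2_{\mathsf F}=\sum_ke^{-\lambda}\lambda^km_k/k!$, and
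$$
\int_0^1r^2\|S_r\|_{\mathsf F}^2\,dr=C\sum_k\frac{m_k}{k!}\int_{1/2}^\infty e^{-\lambda}\lambda^{k-5/2}\,d\lambda\le C\sum_k(k+1)^{-5/2}m_k .
$$
Let $r_j$ minimize $\|S_r\|_{\mathsf F}$ on its interval, and apply (2). ∎

We fix these scales and write $\mathcal T=\sum_jr_j^{3/2}\|S_{r_j}\|_1$. The next lemma is where the dependence on the dimension is removed.

**Lemma 4 (Reduction to trace norms).** *We have $\zeta\le C\min(d,\log N)^{3/4}\,\mathcal T$.*

*Proof.* Fix a jet with $\|J\|_{\mathcal W}\le1$. Define $\|h\|_*=\max_e|e\cdot h|$, where $e$ ranges over the normalizations of the nonzero vectors among $u-v$, $\nabla J_u-\nabla J_v$ and $\nabla J_u$. There are at most $12N^2$ such directions.

Let $G\sim\mathcal N(0,I_d)$, and let $\eta\le1$ be a numerical constant to be chosen. By a union bound, or by $\|G\|_*\le|G|$, there is an $L$ with $1\le L\le C_\eta\min(d,\log N)^{1/2}$ such that
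$$
\mathbb E\big[\|G\|_*^3\,\mathbf 1\{\|G\|_*>L\}\big]\le\eta^2.\tag{3}
$$

*Extension.* Let $\pi(y)$ be a point of $\mathcal W$ nearest to $y$, and set $F(y)=J_{\pi(y)}(y)$. Take $u\in\mathcal W$ and $v=\pi(u+h)$. Then $|u+h-v|\le|h|$, which gives $|v-u|^2\le2h\cdot(v-u)$ and so $|v-u|\le2\|h\|_*$. Therefore,
$$
|(F-J_u)(u+h)|\le|v-u|^{3/2}+|v-u|^{1/2}\|h\|_*\le5\|h\|_*^{3/2}.\tag{4}
$$

*Decomposition into scales.* Write $P_rF(y)=\mathbb E F(y+rG)$. Set $D_0=F$, and $D_j=F-P_{s_j}F$ with $s_j^2=r_{j-1}^2-r_j^2$ for $j\ge1$. Then $\sum_{j\le k}P_{r_j}D_j=P_{r_k}F$. Since $P_r$ fixes affine functions, (3) and (4) give, for all $u\in\mathcal W$ and $h\in\mathbb R^d$,
$$
J_u(u)=\sum_{j\ge0}P_{r_j}D_j(u),\qquad |D_j(u+h)|\le C_1(\|h\|_*+Lr_j)^{3/2}.\tag{5}
$$
For $j=0$ we also used $|J_u(u+h)|\le1+\|h\|_*$. The constant $C_1$ does not depend on $\eta$.

*Truncation.* Write $D_j=D_j'+D_j''$, where $D_j'=D_j\mathbf 1\{|D_j|\le C_1(3Lr_j)^{3/2}\}$. Regarding $D_j'$ as a multiplication operator, we obtain
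$$
\sum_{u}\mu_uP_{r_j}D_j'(u)=\operatorname{tr}(S_{r_j}D_j')\le C(Lr_j)^{3/2}\|S_{r_j}\|_1.\tag{6}
$$

Now let $y$ be within distance $r_j$ of $\mathcal W$. By (5),
$$
|D_j''(y+r_jG)|\le C_1(3r_j\|G\|_*)^{3/2}\,\mathbf 1\{\|G\|_*>L\}.
$$
By (3), this random variable has $L_2$ norm at most $C\eta r_j^{3/2}$. Differentiating $R_j:=P_{r_j}D_j''$ once or twice inserts into the expectation a factor
$$
r_j^{-1}\,e\cdot G\qquad\text{or}\qquad r_j^{-2}\big((e\cdot G)(e'\cdot G)-e\cdot e'\big).
$$
By Cauchy–Schwarz, $\|\nabla^kR_j(y)\|\le C\eta r_j^{3/2-k}$ for $k\le2$.

We have $\sum_j\chi(\ell/r_j)\le C$ for every $\ell$. By Lemma 2, the Taylor jets of the $R_j$ therefore sum to a jet of norm at most $C\eta$. Choose $\eta$ so that $C\eta\le1/2$. Then (5) and (6) give $\mu(J)\le CL^{3/2}\mathcal T+\zeta/2$. Taking the supremum over $J$ concludes the proof. ∎

Each $S_r$ has rank at most $2N$, but the number of relevant scales can be arbitrarily large. We show that the effective ranks, summed over all scales, are nearly linear in $N$.

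Call a graph on $\mathcal W$ a *$t$-spanner* if any two points $u,v$ are joined by a path whose Euclidean edge lengths satisfy $\sum_i\ell_i^{1/2}\le t|u-v|^{1/2}$. This is the usual notion of spanner for the metric $|u-v|^{1/2}$.

**Lemma 5 (Controlling the trace norms).** *Suppose that $\mathcal W$ has a $t$-spanner with $T$ vertices and edges in total. Then, for every $K\ge2$,*
$$
\mathcal T\le C\sqrt{T\log K}\,\|f_{\rm e}\|+CK^{-1/2}t^3\zeta .
$$

*Proof.* Let $\|J\|_{\rm sp}$ be defined like $\|J\|_{\mathcal W}$, but using only the pairs $u,v$ that are edges. We claim that $\|J\|_{\mathcal W}\le t^3\|J\|_{\rm sp}$.

Indeed, suppose that $\|J\|_{\rm sp}\le1$, and take a spanner path $u=u_0,\dots,u_k=v$. With $\ell=|u-v|$, we have $|\nabla J_v-\nabla J_u|\le t\ell^{1/2}$. Since $\sum_i\ell_i\le t^2\ell$, we also have
$$
|(J_v-J_u)(v)|\le\sum_i\ell_i^{1/2}\big(\ell_i+|v-u_i|\big)\le t^3\ell^{3/2}.
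$$

It follows that $|\mu(J)|\le t^3\zeta\|J\|_{\rm sp}$. The norm $\|J\|_{\rm sp}$ is the maximum of at most $4T$ Euclidean norms of linear images of $J$. By the Hahn–Banach theorem,
$$
\mu=\sum_{i\le4T}\alpha_i\nu_i,\qquad\sum_i|\alpha_i|\le t^3\zeta,
$$
where each $\nu_i$ is an elementary functional. We now denote its length by $\ell_i$. The identity extends to operator-valued jets, so $S_r=\sum_i\alpha_i\nu_i(\Phi_r)$. Each $\nu_i(\Phi_r)$ has rank at most $4$, and Lemma 2 gives $r^{3/2}\|\nu_i(\Phi_r)\|_1\le C\chi(\ell_i/r)$.

Let $I_j=\{i:1/K\le\ell_i/r_j\le K\}$. Then $\sum_j|I_j|\le CT\log K$.

If $S'$ has rank at most $k$, the singular values of $S$ beyond the $k$-th sum to at most $\|S-S'\|_1$. Hence $\|S\|_1\le\sqrt k\|S\|_{\mathsf F}+\|S-S'\|_1$. Taking for $S'$ the sum of the terms indexed by $I_j$, we get
$$
\mathcal T\le\sum_j2\sqrt{|I_j|}\,r_j^{3/2}\|S_{r_j}\|_{\mathsf F}+C\sum_i|\alpha_i|\sum_{j:\,i\notin I_j}\chi(\ell_i/r_j).
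$$
The first sum is bounded by Cauchy–Schwarz and Lemma 3. The last inner sum is at most $CK^{-1/2}$. ∎

**Theorem 1 (Inverse inequality).** *For every $f\in\Sigma_N$, we have $\zeta\le C\sqrt{N\Lambda}\,\|f_{\rm e}\|$.*

*Proof.* Let $D=\min(d,\log N)$. Combine Lemmas 4 and 5, with $K$ a large multiple of $D^{3/2}t^6$. The term containing $\zeta$ on the right is then at most $\zeta/2$, so
$$
\zeta^2\le CD^{3/2}\,T\log(2Dt)\,\|f_{\rm e}\|^2 .
$$

For each integer $k\ge1$, every metric on $n$ points has a $(2k-1)$-spanner with $O(n^{1+1/k})$ edges [14]. We may thus take $t\le C\log N$ and $T\le CN$, which gives the first term in $\Lambda$.

A metric on $n$ points of doubling dimension $\Delta$ has a $2$-spanner with $2^{O(\Delta)}n$ edges [15]. The metric $|u-v|^{1/2}$ on a subset of $\mathbb R^d$ has doubling dimension $O(d)$. This gives the second term, for a suitable $C_0$. ∎

## IV. The worst-case loss

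We apply Theorem 1 in two ways. For small $M$ we build the compressed network from zero. For $M$ close to $N$ we remove neurons from the target.

**Lemma 6 (Adding neurons).** *For $3\le M<N$, we have $1-\mathsf E_d(N,M)\ge cM/(N\Lambda)$.*

*Proof.* The odd part of $f$ lies in $\Sigma_2$, so its norm is at most $\gamma(f)$. By Lemma 1 and Theorem 1,
$$
\|f_{\rm e}\|^2=\langle f,f_{\rm e}\rangle=\mu(J^f)\le C\gamma(f)\sqrt{N\Lambda}\,\|f_{\rm e}\|.
$$
Hence $\gamma(f)^2\ge c\|f\|^2/(N\Lambda)$. Subtracting a suitable three-neuron network thus multiplies $\|f\|^2$ by at most $1-c/(N\Lambda)$.

Repeat this step $\lfloor M/3\rfloor$ times. Every residual lies in $\Sigma_{2N}$, so the same estimate applies with a smaller $c$. The final relative loss is at most $e^{-cM/(N\Lambda)}$, which gives the claim. ∎

**Lemma 7 (Removing neurons).** *If $1\le N-M\le N/240$, then $\mathsf R_d(N,M)\ge cN/(\Lambda(N-M))$.*

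*Proof.* Write $f$ as in (1). Give its $N$ lines the metric $\operatorname{dist}(u,v)=\min|u\pm v|\le\sqrt2$. Let $\rho(u)$ be the radius of the smallest closed ball about $u$ that contains ten of these lines. The function $\rho$ is $1$-Lipschitz.

*Clusters.* Link $u$ and $v$ if $\operatorname{dist}(u,v)\le\max(\rho(u),\rho(v))/20$, and call the connected components *clusters*. A cluster has at most nine lines. Otherwise, take ten connected lines, and let $u$ have the largest $\rho$ among them. All ten lie within $9\rho(u)/20$ of $u$, a contradiction.

In a cluster $Q$, let $u_Q$ attain the largest value $\rho_Q$ of $\rho$. All of $Q$ lies within $\rho_Q/2$ of $u_Q$. Hence $\rho\ge\rho_Q/2$ on $Q$, and $Q$ is at distance at least $\rho_Q/40$ from the other lines.

*Anchors.* Scan the balls of radius $\rho(u)$ about the lines $u$ in order of increasing radius, and keep each ball that is disjoint from those already kept. Call the centers of the kept balls *anchors*. There are at most $N/10$ anchors, and every $u$ is within $2\rho(u)$ of one.

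For each $Q$, choose such an anchor $v_Q$ for $u_Q$. Choose signs so that $|w_n-u_Q|\le\rho_Q/2$ for $w_n\in Q$, and $|v_Q-u_Q|\le2\rho_Q$. The error made by linearizing the neurons of $Q$ at the anchor is
$$
\psi_Q=\sum_{w_n\in Q}a_n\big(\sigma_{w_n}-\tau_{v_Q,w_n}\big).
$$

*The total error.* We claim that $\sum_Q\|\psi_Q\|\le C\zeta$. Take $p_Q$ of norm one with $\langle p_Q,\psi_Q\rangle=\|\psi_Q\|$. For $u\in Q$, set
$$
J_u=J_u^{p_Q}-J_{v_Q}^{p_Q},\qquad J_{-u}(y)=J_u(-y).
$$
Then $\mu(J)=\sum_Q\|\psi_Q\|$, so it suffices to show that $\|J\|_{\mathcal W}\le C$.

Lemma 1 handles the pairs inside one set $Q$ or one set $-Q$. It also gives $|J_u(u)|\le C\rho_Q^{3/2}$ and $|\nabla J_u|\le C\rho_Q^{1/2}$ for $u\in\pm Q$. These two bounds handle every other pair $u\in\pm Q$, $v\in\pm Q'$, because such a pair satisfies $|u-v|\ge\max(\rho_Q,\rho_{Q'})/40$. This proves the claim.

*Removal.* Bundle clusters with a common anchor line into groups of $6$ to $14$ neurons, leaving out at most five neurons per anchor. This gives at least $N/28$ groups. For a group $B$, let $\psi_B=\sum_{Q\subset B}\psi_Q$. Up to a linear function, $\psi_B$ is the sum of the neurons of $B$ minus a single function $\tau_{v,y}\in\overline\Sigma_2$.

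At least $N/60$ groups satisfy $\|\psi_B\|\le C\zeta/N$. Let $k=N-M+1$, so that $2k\le N/60$, and take $2k$ of these groups. By averaging over signs, there are $\varepsilon_i=\pm1$ such that
$$
\Psi=\sum_{i=1}^k\varepsilon_i(\psi_{B_{2i-1}}-\psi_{B_{2i}})
\quad\text{satisfies}\quad
\|\Psi\|^2\le Ck\frac{\zeta^2}{N^2}\le C\Lambda\frac{N-M}N\|f\|^2 .
$$

In each of $f\pm\Psi$, the neurons of $k$ groups cancel and those of the other $k$ groups are doubled. Each group adds at most two neurons, and the linear term needs two more. The total is at most $N-6k+4k+2\le M$, so $f\pm\Psi\in\overline\Sigma_M$.

Finally, the average of $\|f-\beta(f\pm\Psi)\|^2$ over the two signs is $(1-\beta)^2\|f\|^2+\beta^2\|\Psi\|^2$. Optimizing $\beta$ gives a relative loss of at most $\|\Psi\|^2/(\|f\|^2+\|\Psi\|^2)$, which proves the lemma. ∎

**Lemma 8 (Hard targets).** *For $3\le M<N$, we have $\mathsf E_d(N,M)\ge c(N-M)/N$ and $1-\mathsf E_d(N,M)\le8M/N$.*

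*Proof.* Let $s(y)=\sum_{n=1}^Na_n\max(y-n,0)$ vanish outside $[1,N]$, and set
$$
f(x)=\sum_na_n\max(x_1-\varepsilon nx_2,0)=\varepsilon|x_2|\,s\Big(\frac{x_1}{\varepsilon x_2}\Big).
$$
As a function of $x_1$ alone, any $\psi\in\Sigma_M$ is piecewise affine with at most $M$ breakpoints. Let $\Delta$ be the infimum of $\int_0^{N+1}(s-h)^2$ over such functions $h$. With $\phi$ the standard normal density,
$$
\|f-\psi\|^2\ge\varepsilon^3\Delta\,\mathbb E\big[|X_2|^3\phi(\varepsilon(N+1)X_2)\big],
\qquad
\|f\|^2\le\varepsilon^3\phi(0)\,\mathbb E|X_2|^3\int s^2 .
$$
Letting $\varepsilon\to0$ gives $\mathsf E_d\ge\Delta/\int s^2$.

First take $s(n)=(-1)^n$ for $1<n<N$. The slope of $s$ jumps by at least $1$ at each of $1,\dots,N$. At least $N-M$ of the intervals $(n-\frac12,n+\frac12)$ contain no breakpoint of $h$. So $\Delta\ge c(N-M)$, while $\int s^2\le N$.

The second bound is trivial for $N=4$. For $N\ge5$, let $s$ consist of $k=\lfloor(N-1)/4\rfloor\ge N/8$ adjacent translates of the spline with coefficients $(1,-4,6,-4,1)$. Each translate is orthogonal to the affine functions on its support. At least $k-M$ supports have no interior breakpoint of $h$, so $\Delta\ge(1-M/k)\int s^2$. ∎

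Together, these lemmas give the main result.

**Theorem 2 (Eckart–Young law).** *For all $d\ge2$ and $3\le M<N$,*
$$
\frac c\Lambda\cdot\frac M{N-M}\le\mathsf R_d(N,M)\le C\,\frac M{N-M}.
$$

*Proof.* The upper bound follows from Lemma 8. If $N-M\le N/240$, the lower bound follows from Lemma 7. Otherwise, it follows from Lemma 6 and $\mathsf R_d\ge1-\mathsf E_d$. ∎

By homogeneity, Theorem 2 holds for every rotation-invariant input with a finite, nonzero second moment.

## V. Limits of the law

We first show that the restriction $M\ge3$ is necessary, and that the compressed network must be allowed new weight vectors. Part (ii) below applies to any pruning rule followed by a refit of the coefficients, such as the regression step in [1, Lemma 1].

**Lemma 9 (Two neurons, and pruning).** *Let $N\ge3$.*

*(i) We have $\mathsf E_d(N,2)=1$.*

*(ii) For $d\ge N-1$ and $\delta>0$, there is a target with $N$ neurons such that every network using a proper subset of its weight vectors has relative loss at least $1-\delta$.*

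*Proof.* Let $z_1,\dots,z_{N-1}$ be the simplex ETF in $\mathbb R^{N-2}$, and let $z_0=0$. With $y=(x_2,\dots,x_{N-1})$, set
$$
f(x)=\sum_{n=1}^{N-1}\max(x_1+\varepsilon z_n\cdot y,0)-(N-1)\max(x_1,0).
$$
This function is nonzero, and it vanishes outside $\{|x_1|\le\varepsilon|y|\}$. By Hölder's inequality, $|\langle f,\psi\rangle|\le o(1)\,\|f\|\,\|\psi\|_{L_4}$ as $\varepsilon\to0$. So it suffices to bound $\|\psi\|_{L_4}/\|\psi\|$ uniformly in $\varepsilon$.

For (ii), let $\psi=\sum_nb_n\max(x_1+\varepsilon z_n\cdot y,0)$, with some $b_n=0$. Its odd part gives $2\|\psi\|\ge|(\sum b_n,\ \varepsilon\sum b_nz_n)|$. Every proper subset of $\{z_0,\dots,z_{N-1}\}$ is affinely independent. Hence $|\sum b_n|+\varepsilon\sum|b_n|\le C_N\|\psi\|$ for $\varepsilon\le1$. Since $|\psi(x)|\le|\sum b_n|\,|x_1|+\varepsilon|y|\sum|b_n|$, the required bound follows.

For (i), use the example with three neurons. Up to sign, $\psi=\sigma_u\pm\sigma_v$ with $u,v\in\mathbb R^d$. For the plus sign, $\|\psi\|\ge\max(|u|,|v|)/\sqrt2$. For the minus sign, $|\psi(x)|\le|(u-v)\cdot x|$, and the odd part gives $\|\psi\|\ge|u-v|/2$. In both cases, $\|\psi\|_{L_4}\le C\|\psi\|$. ∎

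Next, we show that ReLU networks can be harder to compress than matrices by an unbounded factor.

**Theorem 3 (No dimension-free constant).** *There are arbitrarily large $d$ such that, for infinitely many $N$,*
$$
\mathsf R_d(N,3)\le\frac{C}{N\sqrt{\log d}} .
$$

*Proof.* The target is built from a product of $n$ polygons with alternating signs and $m$ polygons with constant signs. We first choose $m$.

*Step 1: choice of $m$.* Let $\vartheta_\pm(\lambda)=\sum_{k\in\mathbb Z}(\pm1)^ke^{-\lambda k^2}$. Jacobi's product formula gives $0<\vartheta_-(\lambda)\le1-e^{-\lambda}$. As $\lambda\to\infty$, we have $\log\vartheta_\pm\sim\pm2e^{-\lambda}$. As $\lambda\to0$, Poisson summation gives $\log\vartheta_+\sim\frac12\log(1/\lambda)$ and $\log\vartheta_-\sim-\pi^2/(4\lambda)$.

Let $n$ be large, let $\delta=(\log n)^{-1/2}$, and set
$$
\theta(\lambda)=\vartheta_-(\lambda)^n\vartheta_+(4\lambda)^m,\qquad
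\Theta=\int_0^\infty\theta\,\frac{d\lambda}{\lambda^{5/2}},\qquad
\Theta'=\int_0^\infty(1+\lambda)\,\theta\,\frac{d\lambda}{\lambda^{5/2}} .
$$
We claim that $\delta\le\Theta\le\Theta'\le C\delta$ for some $m\le Cn$.

Fix an integer $b$ with $\vartheta_-(\lambda)\vartheta_+(4\lambda)^b\ge1$ on $[1,2]$. By the asymptotics above, there is a compact interval $I\subset(0,\infty)$, containing $[1,2]$, outside which $\vartheta_+(4\lambda)^b\le\vartheta_-(\lambda)^{-1/2}$. For $m\le bn$, we thus have $\theta\le\vartheta_-^{n/2}$ outside $I$. This bound is at most $e^{-c\sqrt n}\vartheta_-$ for $\lambda\le\frac12\log n$, and it is at most $1$ everywhere. So the complement of $I$ contributes at most $C\delta$ to $\Theta'$.

The contribution of $I$ to $\Theta$ is exponentially small in $n$ for $m=0$, and it is at least $c$ for $m=bn$. Increasing $m$ by one multiplies it by at most $C$. For some $m$ it therefore lies in $[\delta,C\delta]$, which proves the claim.

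*Step 2: the target.* Let $q$ be a large multiple of $4$. On a planar circle of circumference $q$ centered at the origin, consider two signed configurations. Configuration $A$ has $q$ equally spaced points with alternating signs. Configuration $B$ has $q/2$ equally spaced points with sign $+1$.

Take the product of $n$ copies of $A$ and $m$ copies of $B$. Its $N=q^n(q/2)^m$ points $z$ lie on a sphere of some radius $R$ in dimension $d=2(n+m)$. Let $a_z$ be the product of the signs, and let $f=\sum_za_z\sigma_{z/R}$. We have $a_{-z}=a_z$ and $\sum_za_z=0$. In particular, $f$ is even.

The modified Bessel function $K_0$ satisfies $\int_0^\infty K_0(s)\cosh(st)\,ds=\pi/(2\sqrt{1-t^2})$ for $|t|<1$. Integrating twice gives
$$
g(t)=\frac1{2\pi}+\frac t4+\frac1{\pi^2}\int_0^\infty K_0(s)\,\frac{\cosh(st)-1}{s^2}\,ds,\qquad |t|\le 1.
$$
Moreover, $e^sK_0(s)=\kappa(s)\sqrt{\pi/(2s)}$, where $0<\kappa\le1$ and $\kappa(s)\to1$ as $s\to\infty$. Put $V_\lambda(y)=\sum_za_ze^{-\lambda|y-z|^2}$ and substitute $s=2R^2\lambda$. For unit vectors $v$, we obtain
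$$
\langle f,\sigma_v\rangle=U(v):=c_1R^{-3}\int_0^\infty\kappa(2R^2\lambda)\,V_\lambda(Rv)\,\frac{d\lambda}{\lambda^{5/2}},\tag{7}
$$
where $c_1>0$ is a numerical constant. We use (7) to define $U$ on all of $\mathbb R^d$. Note that $V_\lambda$ is a product of $n$ planar sums $A_\lambda$ and $m$ planar sums $B_\lambda$.

*Step 3: the limit $q\to\infty$.* Throughout this step, $k\le2$. We first give bounds that are uniform in $q$ and $y$. For $\lambda\ge1$, the points are separated by a constant, so $\|\nabla^kV_\lambda\|\le C_{n,m}\lambda$.

For $\lambda\le1$, put $\ell=\min(\lambda^{-1/2},q)$. Summing the Gaussian along the circle gives $\|\nabla^kB_\lambda\|\le C\ell$. For $p\ge1$, the $p$-th derivative of $\nabla_y^ke^{-\lambda|y-z|^2}$ with respect to the arclength of $z$ is at most $C_p\lambda^{1/2}\ell^{1-p}e^{-\lambda|y-z|^2/2}$. Summing the alternating series by parts $p$ times therefore gives $\|\nabla^kA_\lambda\|\le C_p\lambda^{1/2}\ell^{2-p}$. With $p=m+2$ and $n\ge4$, we get $\|\nabla^kV_\lambda\|\le C_{n,m}\lambda^2$. These bounds are integrable against $\lambda^{-5/2}d\lambda$.

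Now fix $\lambda$ and let $q\to\infty$. Far from the circle, $A_\lambda$ and $B_\lambda$ tend to zero together with their derivatives. Within a bounded distance of the circle they converge in $C^2$, after rigid motions, to
$$
e^{-\lambda y_2^2}\sum_{i\in\mathbb Z}(-1)^ie^{-\lambda(y_1-i)^2}
\qquad\text{and}\qquad
e^{-\lambda y_2^2}\sum_{i\in\mathbb Z}e^{-\lambda(y_1-2i)^2}.
$$
By Poisson summation, the product of these limits is $\theta(\lambda)$ times the characteristic function of a random vector with independent symmetric coordinates. Each coordinate has weights proportional to $e^{-\xi^2/(4\lambda)}$ on $\mathbb R$, on $\pi+2\pi\mathbb Z$ or on $\pi\mathbb Z$. Its variance is thus at most $C(1+\lambda)$. By independence, the same bound holds in every unit direction. Hence
$$
\limsup_{q\to\infty}\ \sup_y\|\nabla^kV_\lambda(y)\|\le C(1+\lambda)\theta(\lambda),
$$
with $C$ independent of $n$ and $m$. By (7) and the reverse Fatou lemma, $\|\nabla^kU\|\le C\Theta'R^{k-3}$ for all large $q$.

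Take $z_0$ with $a_{z_0}=1$. By symmetry, $\|f\|^2=NU(z_0/R)$. Since $V_\lambda(z_0)\to\theta(\lambda)$, dominated convergence gives $\|f\|^2\ge cN\Theta R^{-3}$ for all large $q$.

*Step 4: conclusion.* By Lemma 2 with $r=1/R$, the Taylor jet of $U$ has norm at most $C\Theta'R^{-3/2}$ on any finite subset of the sphere. Apply Theorem 1 to an arbitrary $\psi\in\Sigma_3$. Since $f$ is even, this gives $|\langle f,\psi\rangle|\le C\Theta'R^{-3/2}\|\psi\|$. Therefore,
$$
1-\mathsf E_d(N,3)\le\sup_{\psi\in\Sigma_3\setminus\{0\}}\frac{\langle f,\psi\rangle^2}{\|f\|^2\|\psi\|^2}\le\frac{C\Theta'^2}{N\Theta}\le\frac{C\delta}N .
$$
Since $d\le Cn$, the theorem follows. ∎

The activation also matters: for $t\mapsto t^3$, the law fails by a power of $N$. Let the input consist of three $2^k\times2^k$ matrices, and let $f=\operatorname{tr}(XYZ)$, so that $\|f\|^2=8^k$. A product of three linear forms is a combination of four cubes, so Strassen's algorithm [16] writes $f$ with $N=4\cdot7^k$ neurons. The function $f$ lies in the third Hermite chaos, and $|\operatorname{tr}(XYZ)|\le\|X\|_{\mathsf F}\|Y\|_{\mathsf F}\|Z\|_{\mathsf F}$ bounds its coefficients in every orthonormal basis. Its projection onto the functions of any three linear forms thus has bounded norm. So three neurons keep only a fraction $O(8^{-k})=O(N^{-1.06})$ of the energy.

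## VI. Conclusion

We have determined the worst-case relative loss of compressing a two-layer ReLU network, with no assumption on its weights. For $M\ge3$, it follows the Eckart–Young law up to a polylogarithmic factor, and up to a constant in each fixed dimension.

Some unbounded factor is necessary, but Theorems 2 and 3 do not determine its exact growth. In particular, we do not know whether $N/2$ neurons always keep a fraction of the energy that is independent of $N$ and $d$. The greedy step in Lemma 6 is not known to be efficient, and the corresponding question for deeper networks remains open.
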